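\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bH}{\boldsymbol{\mathcal{H}}}
\newcommand{\bM}{\boldsymbol{\mathcal{M}}}
\newcommand{\bF}{\boldsymbol{\mathcal{F}}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\wtil}{\widetilde{\boldsymbol{w}}}
\newcommand{\wbar}{\overline{\boldsymbol{w}}}
\newcommand{\wchk}{\check{\boldsymbol{w}}}
\newcommand{\bchk}{\check{\boldsymbol{b}}}
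\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stability of decentralized continual learning:\\ A short proof based on a shifted error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the network mean-square-error stability theorem of Zgheib, Antonini, and Nassif for diffusion learning with replay buffers. The proof rests on one inequality, obtained by expanding a square, which describes the adaptation step as seen from an arbitrary reference point. When this point is chosen by solving a linear equation, the bias due to the differences between the agents cancels exactly and the whole network obeys one scalar recursion. The $O(\mu)$ steady-state error, where $\mu$ is the step-size, then follows with no change of basis, no coupled recursions, and no analysis of a nonlinear fixed point. A second choice of the reference point, together with a standard estimate of the disagreement, gives the $2\times2$ recursion that is also part of the theorem. We recover every assertion of the theorem, for combination matrices that need not be symmetric. We also obtain a finite-time bound on an explicit range of step-sizes that does not depend on the topology.
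\end{abstract}

\begin{IEEEkeywords}
Diffusion strategy, continual learning, replay buffers, mean-square-error stability, three-point identity.
\end{IEEEkeywords}

\section{Introduction}

Agents that learn a sequence of tasks from streaming data can limit forgetting by replaying stored samples, and can compensate for small memories by cooperating with their neighbors. Zgheib, Antonini, and Nassif~\cite{zgheib} combine the two mechanisms in a diffusion algorithm with constant step-size $\mu$. Their main result~\cite[Theorem~1]{zgheib} states that the agents approach the minimizer of the network cost within a mean-square error $O(\mu)$, and agree with each other within $O(\mu^2)$. Since the agents store different samples, their individual gradients do not vanish at this minimizer. Every iteration therefore adds a bias of size $\mu$ to the error, while strong convexity only supplies a contraction factor $1-O(\mu)$. A direct estimate leaves an error of order one, so a proof must exploit the fact that the biases sum to zero. Two approaches to this difficulty are in common use.

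In the \emph{coupled-recursion} approach, the error is split into a centroid part and a disagreement part, and each is bounded in terms of the other. The proof in~\cite{zgheib} is of this type. Following~\cite[Chapter~9]{sayed}, it passes to the Jordan basis of the combination matrix, bounds the four blocks of the transformed Hessian, and solves a $2\times2$ system of inequalities. The analyses of decentralized stochastic gradient descent in~\cite{koloskova,takezawa} rely on the same splitting.

In the \emph{fixed-point} approach~\cite{chensayed,vogels,larsson,versini}, one shows that the noiseless algorithm has a fixed point, bounds the fluctuations around it, and estimates its distance to the minimizer by a separate argument. The simplest treatment we know is that of Larsson and Michelusi~\cite{larsson}, which requires a symmetric combination matrix. Chen and Sayed~\cite{chensayed} allow non-symmetric matrices. This approach does not produce the one-step $2\times2$ recursion asserted in~\cite{zgheib}.

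In the current work, we shift the error by a vector $\mu\bu$, where $\bu$ solves a \emph{linear} equation. The shift removes the bias, after which the combination step need only be non-expansive. The device is adapted from the analysis of random reshuffling by Mishchenko, Khaled, and Richt\'arik~\cite[Theorem~1]{mishchenko}, who shift the minimizer by partial sums of the gradients at the optimum and then apply the three-point identity of Chen and Teboulle~\cite{chenteboulle}. Their shift is used over networks in~\cite{huang} to account for reshuffling, with the network itself still handled by coupled recursions. Our equation for $\bu$ is a Poisson equation, a classical tool in stochastic approximation~\cite{benveniste}. For symmetric matrices, its solution appears in~\cite{versini} as the first-order disagreement of the fixed point. What we add is the observation that this vector can replace the fixed point altogether, and that one shifted inequality governs both the whole network and its centroid.

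We recall the algorithm in Sec.~\ref{sec:problem}, state the inequality and the theorem in Sec.~\ref{sec:stability}, and compare with the earlier proofs in Sec.~\ref{sec:impact}. The appendices contain complete proofs, which use no result from the works cited above.

\medskip
\noindent\textbf{Notation.} Boldface indicates randomness, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We write $\col\{\cdot\}$ for stacking over the agents, $\diag\{\cdot\}$ for a block-diagonal matrix, $\otimes$ for the Kronecker product, and $\rho(\cdot)$ for the spectral radius. Between symmetric matrices, $\le$ is the semidefinite order, while $\preceq$ compares vectors entrywise. The space of random vectors with finite second moment is $L^2$.

\section{Problem formulation and diffusion strategy with replay}
\label{sec:problem}

\noindent\textbf{(Tasks and memory buffers).} The model is that of~\cite{zgheib}. There are $K$ agents. For task $v$, agent $k$ has a risk $J_{k,v}(w)=\E Q_{k,v}(w;\bx_{k,v})$ on $\mathbb{R}^M$, whose minimizer $w_v^o$ is the same for all $k$. The agent observes samples $\bx_{k,v,1},\ldots,\bx_{k,v,D_v}$ and keeps each one, independently and with probability $p_{k,v}>0$, in a buffer $\bM_{k,v}$. We set
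\begin{equation}
\bJ^{\rm emp}_{k,v}(w)\triangleq\frac{1}{p_{k,v}D_v}\sum_{\bx\in\bM_{k,v}}Q_{k,v}(w;\bx),
\qquad
\btheta_{k,v}\triangleq\frac{|\bM_{k,v}|}{p_{k,v}D_v}\le\frac1{p_{k,v}}.
\label{eq:emp}
\end{equation}

\noindent\textbf{(Multi-objective cost).} We fix the current task $t$ and omit it from most subscripts. Given $\lambda\in[0,1]$, the network seeks
\begin{equation}
\bw^\star\triangleq\arg\min_w\sum_{k=1}^K\bJ^{\rm multi}_k(w),
\qquad
\bJ^{\rm multi}_k(w)\triangleq\frac1t\Big(\sum_{v=1}^{t-1}\lambda^{t-v}\bJ^{\rm emp}_{k,v}(w)+J_{k,t}(w)\Big).
\label{eq:cost}
\end{equation}

\noindent\textbf{(Decentralized strategy).} At iteration $i$, agent $k$ receives $\bx_{k,t,i}$, makes a fresh uniform draw $\tilde\bx_{k,v,i}$ from each buffer $\bM_{k,v}$ with $v<t$, and forms
\begin{equation}
\bg_{k,i}\triangleq\frac1t\Big(\sum_{v=1}^{t-1}\lambda^{t-v}\,\btheta_{k,v}\nabla Q_{k,v}(\bw_{k,i-1};\tilde\bx_{k,v,i})+\nabla Q_{k,t}(\bw_{k,i-1};\bx_{k,t,i})\Big),
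\label{eq:g}
\end{equation}
where an empty buffer contributes zero. The agents then adapt and combine:
\begin{equation}
\bw_{k,i}=\sum_{\ell=1}^K a_{k\ell}\,\big(\bw_{\ell,i-1}-\mu\bg_{\ell,i}\big).
\label{eq:alg}
\end{equation}
The first task starts from zero, and every later task starts from the last iterates of its predecessor. The limit $i\to\infty$ refers to prolonging task $t$, with $D_1,\ldots,D_{t-1}$ fixed.

As in~\cite{zgheib}, the matrix $A=[a_{k\ell}]$ is doubly stochastic and the network is strongly connected, in the sense that $1$ is a simple eigenvalue of $A$ and all other eigenvalues lie in the open unit disc. With $\cA\triangleq A\otimes I_M$ and $\cU\triangleq K^{-1/2}(\mathds{1}_K^\top\otimes I_M)$, we have
\begin{equation}
\|\cA\|\le1,\qquad \cU\cA=\cU,\qquad \cU\cU^\top=I_M.
\label{eq:A}
\end{equation}
The first relation is Jensen's inequality: $\sum_k\|\sum_\ell a_{k\ell}z_\ell\|^2\le\sum_{k,\ell}a_{k\ell}\|z_\ell\|^2=\sum_\ell\|z_\ell\|^2$.

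\section{Network mean-square-error stability}
\label{sec:stability}

\subsection{Conditions on the costs and on the gradient noise}

Let $\bF_i$ be the $\sigma$-field generated by the buffers of the tasks $v<t$ and by the iterates of all agents up to time $i$. We work under the three assumptions of~\cite{zgheib}, required for all $k$, all $v<t$, and all $n\le D_v$.

\begin{assumption}[Risks and losses]
\label{ass:1}
The risk $J_{k,t}$ is twice differentiable, with $0<\nu_{k,t}I_M\le\nabla^2J_{k,t}(w)\le\delta_{k,t}I_M$. The loss $Q_{k,v}(\cdot\,;\bx_{k,v,n})$ is convex and twice differentiable, and its gradient is Lipschitz with constant $\delta_{k,v}$.
\end{assumption}

\begin{assumption}[Noise on the current task]
\label{ass:2}
The vector $\bs_{k,t,i}\triangleq\nabla J_{k,t}(\bw_{k,i-1})-\nabla Q_{k,t}(\bw_{k,i-1};\bx_{k,t,i})$ satisfies\footnote{In~\cite{zgheib}, this assumption is displayed with conditioning on the agent's last iterate, and is applied in Appendix~B of that work with conditioning on the past. We state it in the way it is applied. The two forms agree when new samples are independent of the past.}
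\begin{equation}
\E[\bs_{k,t,i}\mid\bF_{i-1}]=0,\qquad
\E[\|\bs_{k,t,i}\|^2\mid\bF_{i-1}]\le\beta_{s,k,t}^2\|w_t^o-\bw_{k,i-1}\|^2+\sigma_{s,k,t}^2.
\label{eq:ass2}
\end{equation}
\end{assumption}

\begin{assumption}[Moments on the earlier tasks]
\label{ass:3}
It holds that $\E\|\nabla Q_{k,v}(w_v^o;\bx_{k,v,n})\|^2<\infty$.
\end{assumption}

Summing the Hessian bounds of Assumption~\ref{ass:1} and using~\eqref{eq:emp} gives, for every realization of the buffers,
\begin{equation}
\nu I_M\le\nabla^2\bJ_k^{\rm multi}(w)\le\delta I_M,\qquad
\nu\triangleq\min_k\frac{\nu_{k,t}}t,\qquad
\delta\triangleq\max_k\frac1t\Big(\sum_{v=1}^{t-1}\lambda^{t-v}\frac{\delta_{k,v}}{p_{k,v}}+\delta_{k,t}\Big).
\label{eq:hess}
\end{equation}
In particular, $\bw^\star$ exists and is unique. The network error, bias, and noise vectors are
\begin{equation}
\wtil_i\triangleq\col\{\bw^\star-\bw_{k,i}\},\qquad
\bb\triangleq\col\{\nabla\bJ^{\rm multi}_k(\bw^\star)\},\qquad
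\bs_i\triangleq\col\{\nabla\bJ^{\rm multi}_k(\bw_{k,i-1})-\bg_{k,i}\},
\end{equation}
and the optimality of $\bw^\star$ means that $\cU\bb=0$. We keep the noise constants of~\cite{zgheib} unchanged:
\begin{align}
(\bsigma^{\rm emp}_{s,k,v})^2&\triangleq2\btheta_{k,v}^2\max_{n\le D_v}\|\nabla Q_{k,v}(w_v^o;\bx_{k,v,n})\|^2,\\
(\bsigma^{\rm multi}_{s,k,t})^2&\triangleq\frac{2(t-1)}{t^2}\sum_{v=1}^{t-1}\lambda^{2(t-v)}\Big(\frac{4\delta_{k,v}^2}{p_{k,v}^2}\|w_v^o-\bw^\star\|^2+(\bsigma^{\rm emp}_{s,k,v})^2\Big)
+\frac2{t^2}\Big(2\beta_{s,k,t}^2\|w_t^o-\bw^\star\|^2+\sigma_{s,k,t}^2\Big),\\
\sigma^2&\triangleq\sum_{k=1}^K\E(\bsigma^{\rm multi}_{s,k,t})^2,\qquad
\beta^2\triangleq\max_k\Big(\frac{8(t-1)}{t^2}\sum_{v=1}^{t-1}\lambda^{2(t-v)}\frac{\delta_{k,v}^2}{p_{k,v}^2}+\frac{4\beta_{s,k,t}^2}{t^2}\Big).
\end{align}
None of $\bw^\star$, $\bb$, $\nu$, $\delta$, $\beta$, $\sigma$ depends on $\mu$ or on $A$.

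\begin{lemma}[Moments and gradient noise]
\label{lem:noise}
Under Assumptions~\ref{ass:1}--\ref{ass:3}, $\sigma^2$ is finite, the vectors $\bb$ and $\wtil_i$ belong to $L^2$, and
\begin{equation}
\E[\bs_i\mid\bF_{i-1}]=0,\qquad \E\|\bs_i\|^2\le\beta^2\E\|\wtil_{i-1}\|^2+\sigma^2.
\label{eq:noise}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\subsection{Stability analysis through a shifted error}

Let $\bH_{i-1}$ be the block-diagonal matrix whose $k$-th block is the average of $\nabla^2\bJ_k^{\rm multi}$ over the segment from $\bw^\star$ to $\bw_{k,i-1}$. It is symmetric and $\bF_{i-1}$-measurable, its eigenvalues lie in $[\nu,\delta]$, and $\col\{\bg_{k,i}\}=\bb-\bH_{i-1}\wtil_{i-1}-\bs_i$. Hence~\eqref{eq:alg} becomes
\begin{equation}
\wtil_i=\cA(\bphi_i+\mu\bb),\qquad
\bphi_i\triangleq(I-\mu\bH_{i-1})\wtil_{i-1}-\mu\bs_i.
\label{eq:rec}
\end{equation}
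The next lemma says that the step from $\wtil_{i-1}$ to $\bphi_i$ contracts toward \emph{any} reference point $\by$, at a price of only $\mu\delta\|\by\|^2$.

\begin{lemma}[Shifted contraction]
\label{lem:shift}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold and let
\begin{equation}
0<\mu\le\frac{\nu}{\nu\delta+\beta^2}.
\label{eq:mu}
\end{equation}
Then, for every $\bF_{i-1}$-measurable $\by\in L^2$ with values in $\mathbb{R}^{KM}$,
\begin{equation}
\E\|\bphi_i-\by\|^2\le(1-\mu\nu)\,\E\|\wtil_{i-1}-\by\|^2+\mu\delta\,\E\|\by\|^2+\mu^2\sigma^2.
\label{eq:shift}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shift}.
\end{proof}

We now choose a reference point that absorbs the bias. The map $I-\cA$ sends $\ker\cU$ into itself. It is injective on this subspace, because a vector fixed by $\cA$ has equal blocks, and equal blocks that sum to zero vanish. Since $\cA\bb\in\ker\cU$, there is a unique $\bu\in\ker\cU$ such that
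\begin{equation}
\bu=\cA(\bu+\bb).
\label{eq:u}
\end{equation}
Being a fixed linear function of $\bb$, the vector $\bu$ is $\bF_0$-measurable, lies in $L^2$, and does not depend on $\mu$. Subtracting $\mu$ times~\eqref{eq:u} from~\eqref{eq:rec} eliminates $\bb$:
\begin{equation}
\wtil_i-\mu\bu=\cA(\bphi_i-\mu\bu).
\label{eq:cancel}
\end{equation}

Relations~\eqref{eq:shift} and~\eqref{eq:cancel} suffice for stability. The theorem of~\cite{zgheib} also contains assertions phrased in Jordan coordinates, which we introduce in order to state it in full. Write $\cA=\cV_\epsilon\diag\{I_M,\cJ_\epsilon\}\cV_\epsilon^{-1}$, where the Jordan blocks in $\cJ_\epsilon$ have $\epsilon>0$ above the diagonal, and let
\begin{equation}
\cV_\epsilon=\begin{bmatrix}\cU^\top&\cV_R\end{bmatrix},\qquad
\cV_\epsilon^{-1}=\begin{bmatrix}\cU\\ \cV_L^\top\end{bmatrix},\qquad
\wbar_i\triangleq\cU\wtil_i,\qquad
\wchk_i\triangleq\cV_L^\top\wtil_i,\qquad
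\bchk\triangleq\cJ_\epsilon\cV_L^\top\bb.
\end{equation}
Here $\epsilon$ is fixed so that $r\triangleq\rho(\cJ_\epsilon)+\epsilon<1$. Separating the diagonal of $\cJ_\epsilon$ from the rest shows that $\|\cJ_\epsilon\|\le r$. We set $v_1\triangleq\|\cV_\epsilon^{-1}\|\ge\|\cU\|=1$ and $v_2\triangleq\|\cV_\epsilon\|$.

\begin{theorem}[Network mean-square-error stability]
\label{thm:main}
Let the agents run~\eqref{eq:alg} under Assumptions~\ref{ass:1}--\ref{ass:3}, with a step-size satisfying~\eqref{eq:mu}.

\noindent i) For all $i\ge1$,
\begin{equation}
\E\|\wtil_i-\mu\bu\|^2\le(1-\mu\nu)^i\,\E\|\wtil_0-\mu\bu\|^2+\frac{\mu\sigma^2+\mu^2\delta\,\E\|\bu\|^2}{\nu}.
\label{eq:main}
\end{equation}
Consequently, $\limsup_{i\to\infty}\E\|\wtil_i\|^2=O(\mu)$.

\noindent ii) For all $i\ge1$,
\begin{equation}
\begin{bmatrix}\E\|\wbar_i\|^2\\ \E\|\wchk_i\|^2\end{bmatrix}
\preceq\Gamma\begin{bmatrix}\E\|\wbar_{i-1}\|^2\\ \E\|\wchk_{i-1}\|^2\end{bmatrix}
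+\begin{bmatrix}e\\ e+f\end{bmatrix},
\qquad
\Gamma\triangleq\begin{bmatrix}1-\mu\nu&\mu\delta v_2^2\\ c\mu^2&r+c\mu^2\end{bmatrix},
\label{eq:system}
\end{equation}
where
\begin{equation}
e\triangleq\mu^2v_1^2\sigma^2=O(\mu^2),\qquad
f\triangleq\frac{3\mu^2\E\|\bchk\|^2}{1-r}=O(\mu^2),\qquad
c\triangleq v_1^2v_2^2\Big(\beta^2+\frac{2\delta^2}{1-r}\Big).
\end{equation}
When $\mu$ is small enough, $\rho(\Gamma)<1$ and
\begin{equation}
\limsup_{i\to\infty}\begin{bmatrix}\E\|\wbar_i\|^2\\ \E\|\wchk_i\|^2\end{bmatrix}
\preceq(I-\Gamma)^{-1}\begin{bmatrix}e\\ e+f\end{bmatrix}
=\begin{bmatrix}\mu v_1^2\sigma^2/\nu+O(\mu^2)\\ O(\mu^2)\end{bmatrix}.
\label{eq:limit}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part~ii) and the last sentence of part~i) make up~\cite[Theorem~1]{zgheib}, with the constant called $\sigma_{11}$ there equal to $\nu$. The bound~\eqref{eq:main} and the explicit range~\eqref{eq:mu} are additional.

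\section{Impact of the shift on the analysis}
\label{sec:impact}

Compared with the fixed-point approach, the linear equation~\eqref{eq:u} replaces the existence theorem for the fixed point. The separate bias analysis disappears, because the distance from our reference point to the minimizer is $\mu\|\bu\|$ by definition. The noise bound does not have to be moved to the new reference point either: its state-dependent part is cancelled by a negative term in the identity behind Lemma~\ref{lem:shift}.

Compared with the proof in~\cite{zgheib}, the Hessian is never transformed or split into blocks, and the error estimates need no coupled system. The $O(\mu)$ bound for the network is part~i). Since $\wbar_i=\cU(\wtil_i-\mu\bu)$, inequality~\eqref{eq:main} also gives
\begin{equation}
\limsup_{i\to\infty}\E\|\wbar_i\|^2\le\frac{\mu\sigma^2+\mu^2\delta\,\E\|\bu\|^2}{\nu},
\end{equation}
which is the first entry of~\eqref{eq:limit} without the factor $v_1^2\ge1$. The $O(\mu^2)$ disagreement follows by inserting part~i) into the scalar inequality~\eqref{eq:row2}. We study $\Gamma$ only because the original statement makes assertions about it. Its first row comes from Lemma~\ref{lem:shift}, which then plays the role of the descent lemma for the average iterate in~\cite{koloskova}. Its second row and its stability are obtained by the usual arguments of~\cite{sayed,zgheib}.

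Finally, the proof of part~i) uses only that $A$ is doubly stochastic and that its eigenvalue $1$ is simple. It therefore also covers periodic matrices, such as that of a directed ring without self-loops, for which no choice of $\epsilon$ gives $r<1$.

\section{Conclusion}

We proved the stability theorem of~\cite{zgheib} from one inequality for the adaptation step, valid around any reference point. Choosing this point through a linear equation cancels the bias and reduces the network to a scalar recursion. Choosing it equal to the current disagreement gives the recursion for the centroid. Because the reference point may be random, the randomness of the buffers calls only for a check of second moments.

\appendices

\section{Proof of Lemma~\ref{lem:noise}}
\label{app:noise}

\noindent\textbf{(Moments).} For $v<t$ and any $w$, Assumption~\ref{ass:1} gives
\begin{equation}
\|\nabla Q_{k,v}(w;\bx_{k,v,n})\|^2\le2\delta_{k,v}^2\|w_v^o-w\|^2+2\|\nabla Q_{k,v}(w_v^o;\bx_{k,v,n})\|^2.
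\label{eq:growth}
\end{equation}
By Assumption~\ref{ass:3}, such a gradient is in $L^2$ whenever its argument is. It follows that $\nabla\bJ_k^{\rm multi}(0)\in L^2$. It also follows that $\bw_{k,0}\in L^2$, since this vector is reached from zero by finitely many updates that use these gradients with bounded weights. By~\eqref{eq:hess},
\begin{equation}
K\nu\|\bw^\star\|\le\Big\|\sum_{k=1}^K\nabla\bJ_k^{\rm multi}(0)\Big\|,\qquad
\|\nabla\bJ_k^{\rm multi}(\bw^\star)\|\le\|\nabla\bJ_k^{\rm multi}(0)\|+\delta\|\bw^\star\|.
\end{equation}
Hence $\bw^\star,\bb,\wtil_0\in L^2$. The maximum in $(\bsigma^{\rm emp}_{s,k,v})^2$ is over finitely many integrable terms, so $\sigma^2<\infty$.

\medskip
\noindent\textbf{(Noise).} Given $\bF_{i-1}$, the replay term $\btheta_{k,v}\nabla Q_{k,v}(\bw_{k,i-1};\tilde\bx_{k,v,i})$ in~\eqref{eq:g} has mean $\nabla\bJ^{\rm emp}_{k,v}(\bw_{k,i-1})$. Let $\bs_{k,v,i}$ be this mean minus the replay term. A variance is at most a second moment, so~\eqref{eq:growth} and~\eqref{eq:emp} give
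\begin{equation}
\E[\|\bs_{k,v,i}\|^2\mid\bF_{i-1}]\le\frac{2\delta_{k,v}^2}{p_{k,v}^2}\|w_v^o-\bw_{k,i-1}\|^2+(\bsigma^{\rm emp}_{s,k,v})^2,\qquad v<t.
\label{eq:replay}
\end{equation}
The $k$-th block of $\bs_i$ is $\frac1t\sum_{v=1}^t\lambda^{t-v}\bs_{k,v,i}$. It has zero conditional mean and, by the Cauchy--Schwarz inequality, its squared norm is at most
\begin{equation}
\frac{2(t-1)}{t^2}\sum_{v=1}^{t-1}\lambda^{2(t-v)}\|\bs_{k,v,i}\|^2+\frac2{t^2}\|\bs_{k,t,i}\|^2.
\end{equation}
Apply~\eqref{eq:ass2} and~\eqref{eq:replay}, and then $\|w_v^o-\bw_{k,i-1}\|^2\le2\|w_v^o-\bw^\star\|^2+2\|\bw^\star-\bw_{k,i-1}\|^2$ for $v\le t$. The conditional second moment of the block is then at most $\beta^2\|\bw^\star-\bw_{k,i-1}\|^2+(\bsigma^{\rm multi}_{s,k,t})^2$. Summing over $k$ and taking expectations gives~\eqref{eq:noise}. Thus $\wtil_{i-1}\in L^2$ implies $\bs_i\in L^2$, and then $\wtil_i\in L^2$ by~\eqref{eq:rec}. Induction on $i$ completes the proof.

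\section{Proof of Lemma~\ref{lem:shift}}
\label{app:shift}

For a real symmetric matrix $B$ and real vectors $x,y$, we have the three-point identity
\begin{equation}
\|(I-B)x-y\|^2=(x-y)^\top(I-B)(x-y)+y^\top By-x^\top B(I-B)x.
\label{eq:three}
\end{equation}
Indeed, both sides equal $x^\top(I-B)^2x-2y^\top(I-B)x+\|y\|^2$. Take $B=\mu\bH_{i-1}$ and $x=\wtil_{i-1}$. The eigenvalues of $B$ lie in $[\mu\nu,\mu\delta]\subset(0,1]$, so those of $B(I-B)$ are at least $\mu\nu(1-\mu\delta)$, which is at least $\mu^2\beta^2$ by~\eqref{eq:mu}. Therefore,
\begin{equation}
\|(I-\mu\bH_{i-1})\wtil_{i-1}-\by\|^2\le(1-\mu\nu)\|\wtil_{i-1}-\by\|^2+\mu\delta\|\by\|^2-\mu^2\beta^2\|\wtil_{i-1}\|^2.
\end{equation}
The vector on the left is $\bF_{i-1}$-measurable, hence orthogonal to $\bs_i$ in $L^2$. Taking expectations and adding $\mu^2\E\|\bs_i\|^2\le\mu^2\beta^2\E\|\wtil_{i-1}\|^2+\mu^2\sigma^2$ gives~\eqref{eq:shift}.

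\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\noindent\textbf{(Part i).} By~\eqref{eq:cancel}, $\|\cA\|\le1$, and Lemma~\ref{lem:shift} with $\by=\mu\bu$,
\begin{equation}
\E\|\wtil_i-\mu\bu\|^2\le(1-\mu\nu)\,\E\|\wtil_{i-1}-\mu\bu\|^2+\mu^3\delta\,\E\|\bu\|^2+\mu^2\sigma^2.
\end{equation}
Summing the geometric series gives~\eqref{eq:main}. The $O(\mu)$ bound follows from $\|\wtil_i\|^2\le2\|\wtil_i-\mu\bu\|^2+2\mu^2\|\bu\|^2$.

\medskip
\noindent\textbf{(Part ii, first row).} Take $\by=\wtil_{i-1}-\cU^\top\wbar_{i-1}=\cV_R\wchk_{i-1}$. Then $\cU\by=0$, $\|\wtil_{i-1}-\by\|=\|\wbar_{i-1}\|$, and $\|\by\|\le v_2\|\wchk_{i-1}\|$. From~\eqref{eq:A},~\eqref{eq:rec}, and $\cU\bb=0$, we get $\wbar_i=\cU(\bphi_i-\by)$. Lemma~\ref{lem:shift} now gives
\begin{equation}
\E\|\wbar_i\|^2\le(1-\mu\nu)\,\E\|\wbar_{i-1}\|^2+\mu\delta v_2^2\,\E\|\wchk_{i-1}\|^2+\mu^2\sigma^2,
\end{equation}
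and $\mu^2\sigma^2\le e$ because $v_1\ge1$.

\medskip
\noindent\textbf{(Part ii, second row).} Multiplying~\eqref{eq:rec} by $\cV_L^\top$ and using $\cV_L^\top\cA=\cJ_\epsilon\cV_L^\top$, we get
\begin{equation}
\wchk_i=\cJ_\epsilon\wchk_{i-1}+\mu\big(\bchk-\cV_L^\top\cA\bH_{i-1}\wtil_{i-1}\big)-\mu\cV_L^\top\cA\bs_i.
\end{equation}
The last term is orthogonal in $L^2$ to the others, and $\|\cV_L^\top\cA\|\le v_1$. Applying the convexity bound $\|x+y\|^2\le\|x\|^2/r+\|y\|^2/(1-r)$ to the first two terms and~\eqref{eq:noise} to the last one yields
\begin{equation}
\E\|\wchk_i\|^2\le r\,\E\|\wchk_{i-1}\|^2+\frac{2\mu^2}{1-r}\Big(\E\|\bchk\|^2+v_1^2\delta^2\,\E\|\wtil_{i-1}\|^2\Big)+\mu^2v_1^2\Big(\beta^2\,\E\|\wtil_{i-1}\|^2+\sigma^2\Big).
\label{eq:row2}
\end{equation}
Since $\|\wtil_{i-1}\|^2\le v_2^2(\|\wbar_{i-1}\|^2+\|\wchk_{i-1}\|^2)$, this proves~\eqref{eq:system}. Both $e$ and $f$ are $O(\mu^2)$ by Lemma~\ref{lem:noise}.

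\medskip
\noindent\textbf{(Part ii, limit).} The matrix $\Gamma$ is non-negative, and both of its column sums are below one for small $\mu$. Hence $\rho(\Gamma)<1$, and iterating~\eqref{eq:system} gives the inequality in~\eqref{eq:limit}. The entries $z_1,z_2$ of $(I-\Gamma)^{-1}[e,\ e+f]^\top$ satisfy
\begin{equation}
z_1=\frac{\mu v_1^2\sigma^2+\delta v_2^2z_2}{\nu},\qquad
(1-r)z_2=c\mu^2(z_1+z_2)+e+f.
\end{equation}
Substituting the first equation into the second gives $(1-r-O(\mu^2))z_2=O(\mu^2)$. Thus $z_2=O(\mu^2)$ and $z_1=\mu v_1^2\sigma^2/\nu+O(\mu^2)$, which is the equality in~\eqref{eq:limit}.

\begin{thebibliography}{12}

\bibitem{zgheib}
Y.~Zgheib, M.~Antonini, and R.~Nassif, ``Decentralized collaborative continual learning: A multi-objective minimization-based technique,'' arXiv:2610.10882, 2026.

\bibitem{sayed}
A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Found. Trends Mach. Learn.}, vol.~7, no.~4--5, pp.~311--801, 2014.

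\bibitem{koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2020.

\bibitem{takezawa}
Y.~Takezawa, A.~Koloskova, and S.~U. Stich, ``Improved convergence analysis of topology dependence in decentralized SGD,'' arXiv:2606.09154, 2026.

\bibitem{chensayed}
J.~Chen and A.~H. Sayed, ``Distributed Pareto optimization via diffusion strategies,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol.~7, no.~2, pp.~205--220, 2013.

\bibitem{vogels}
T.~Vogels, H.~Hendrikx, and M.~Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151, 2023.

\bibitem{larsson}
E.~G. Larsson and N.~Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' \emph{IEEE Open J. Signal Process.}, 2025, arXiv:2503.14353.

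\bibitem{versini}
L.~Versini, P.~Mangold, and A.~Dieuleveut, ``Tight analysis of decentralized SGD: A Markov chain perspective,'' arXiv:2601.07021, 2026.

\bibitem{mishchenko}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik, ``Random reshuffling: Simple analysis with vast improvements,'' in \emph{Proc. Adv. Neural Inf. Process. Syst.}, 2020, arXiv:2006.05988.

\bibitem{chenteboulle}
G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, no.~3, pp.~538--543, 1993.

\bibitem{huang}
K.~Huang, X.~Li, A.~Milzarek, S.~Pu, and J.~Qiu, ``Distributed random reshuffling over networks,'' arXiv:2112.15287.

\bibitem{benveniste}
A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\end{thebibliography}

\end{document}
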